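# Sharp Error Limits for Robust Log-Contrast Regression with Overlapping Subcompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbial taxa can be classified in several ways at once, and each classification imposes zero-sum constraints on a log-contrast model. We determine how far such constraints can improve the usual $s\log p$ error bound for $s$ active taxa among $p$. We assume isotropic logistic-normal covariates, independent Huber-contaminated errors, $s\to\infty$ and $s\log p=o(n)$, and we give squared errors up to $o(s\log p/n)$. With a fixed number $d$ of classifications, each having at most $m\le p/2$ groups, no estimator has worst-case squared error below
$$\frac{2s}{n\mathcal I}\Big[\log\frac ps-\frac d2\log_+\frac ms\Big]_+,$$
where $\mathcal I$ is Huber's least Fisher information. This bound is attained for some classifications. For every system of one or two classifications, a suitably tuned constrained Huber–Lasso is minimax, including the constant. For three this fails. We construct systems on which squared error $O(1/n)$ is attainable, while the Lasso, with any convex loss and any prespecified tuning grid of polynomial size, misses every active taxon of a signal of squared norm of order $s\log p/n$.

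## 1 Introduction

Sequencing data record relative abundances, so regression on them is usually based on log-contrasts (Aitchison and Bacon-Shone, 1984). Lin et al. (2014) introduced a Lasso for this model. Shi et al. (2016) required the coefficients to sum to zero within each group of a taxonomic classification, and Mishra and Müller (2022) added protection against outliers.

Hua, Xiao and Xin (2026) study the Huber–Lasso under linear constraints $C^\top\beta=0$. Under conditions on the design and the noise, they bound its $\ell_1$ error by a multiple of $s\lambda$, with $\lambda$ of order $\sqrt{\log p/n}$. Their only condition on $C$ itself is that $\|I_p-P_C\|_\infty$ be bounded, where $P_C$ is the projection onto its column space. The resulting order $s\sqrt{\log p/n}$ is the same as without constraints. This leaves open how much accuracy the constraints can provide, and whether their estimator obtains it.

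For unconstrained regression with isotropic Gaussian design and standard normal errors, the minimax squared error is asymptotically $2s\log(p/s)/n$ (Su and Candès, 2016; Guo et al., 2024). Sankaranarayanan et al. (2025) give minimax results under equality constraints without sparsity. Neykov (2026) combines sparsity with convex constraints invariant under permutations and sign changes, which excludes subcompositions. We know of no sharp result for sparse vectors under subcomposition constraints.

We allow $d$ overlapping classifications, for example by lineage, metabolic guild and habitat. The case $d=1$ is the constraint matrix displayed by Hua et al. Under the assumptions of Section 2, we prove three results.

1. Each classification into at most $m\le p/2$ groups can save at most $s\log_+(m/s)/(n\mathcal I)$ in squared error, and the resulting lower bound is sharp (Theorem 1). The lower bound also holds for $\|\hat\beta-\beta\|_1^2/s$.
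2. For every system with $d\le2$, the minimax squared error is $2\log N/(n\mathcal I)$, where $N$ counts the feasible supports of size at most $s$. The Huber–Lasso attains it (Theorem 2).
3. For $d\ge3$, the grid-tuned Lasso can be worse than optimal by a factor of order $s\log p$, even when $\|I_p-P_C\|_\infty$ is bounded (Theorem 3 and Example 2).

The first bound vanishes when $p=m(m/s)^{d/2-1}$. This is the threshold in the hypergraph Moore bound, conjectured by Feige (2008) and recently proved by Bandeira et al. (2026) and Schmidhuber and Hastings (2026). That theorem provides one short dependency modulo two, whereas we must count signed combinations over the integers with the correct exponent. Our count uses the Kikuchi graphs of Wein et al. (2019), with clustering and edge deletion adapted from Guruswami et al. (2022) and Hsieh et al. (2023).

Section 2 sets up the model, and Section 3 contains the counting arguments. Section 4 derives the minimax results. Section 5 gives the lower bound for the Lasso and two examples, and Section 6 concludes.

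## 2 Robust Log-Contrast Regression

### 2.1 Overlapping Subcompositions

A *$d$-system* consists of $d$ partitions of the $p$ taxa, each with at most $m$ groups. Let $C$ be the $0/1$ incidence matrix of taxa against groups, and put
$$L=\{\beta:C^\top\beta=0\},\qquad \Theta=\{\beta\in L:\|\beta\|_0\le s\}.$$
Vectors in $L$ are called *feasible*. Let $N$ be the number of distinct supports of vectors in $\Theta$. We observe
$$y_i=z_i^\top\beta+\epsilon_i,\qquad z_{ij}=\log\Big(w_{ij}\Big/\sum_lw_{il}\Big),\qquad i=1,\dots,n,$$
with $\beta\in\Theta$. The matrix $Z$ has rows $z_i^\top$ and columns $Z_j$.

**Assumption 1.** The vectors $\log w_i$ are i.i.d. $N(0,I_p)$. The errors are i.i.d. and independent of the design, with law $F=(1-\nu)N(0,1)+\nu Q$. Here $\nu\in(0,1)$ is fixed and known, and $Q$ is arbitrary.

**Assumption 2.** As $p\to\infty$, $d$ is fixed, $s\le p$, $s\to\infty$ and $s\log p=o(n)$. The system may depend on $p$.

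Both assumptions hold throughout. For $h\in L$ we have $z_i^\top h=(\log w_i)^\top h$. Our estimators use the design only through these values, and our lower bounds hold even if $w_i$ is observed. We therefore take $z_i\sim N(0,I_p)$ from now on.

### 2.2 The Estimator and the Error Criterion

Let $h_\tau$ be the Huber loss, with derivative $\psi(x)=\max\{-\tau,\min(x,\tau)\}$. The estimator of Hua et al. is
$$\hat\beta\in\arg\min_{b\in L}\Big\{\frac1n\sum_{i=1}^n h_\tau(y_i-z_i^\top b)+\lambda\|b\|_1\Big\}.\tag{1}$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We fix $\tau$ by $2\phi(\tau)/\tau-2\Phi(-\tau)=\nu/(1-\nu)$. By Huber (1964), the density $f_0=(1-\nu)(2\pi)^{-1/2}e^{-h_\tau}$ is an admissible error law, with Fisher information $\mathcal I=(1-\nu)(2\Phi(\tau)-1)$. Every admissible $F$ satisfies
$$\mathbb E_F\psi^2(\epsilon)\le\mathcal I,\qquad \mathbb P_F(|\epsilon|\le\tau-u)\ge\mathcal I-u\quad(0\le u\le\tau).\tag{2}$$

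**Definition 1.** Put $\mathcal E=n\mathcal I\|\hat\beta-\beta\|_2^2/(2s\log p)$, and let $a=a_p$ be a sequence. An estimator *attains* $a$ if $\sup_{\beta,F}\mathbb P(\mathcal E>a+\delta)\to0$ for every $\delta>0$. We call $a$ a *lower bound* if $\sup_{\beta,F}\mathbb P(\mathcal E\ge a-\delta)\to1$ for every estimator and every $\delta>0$.

With $\log_+x=\max(\log x,0)$, the two constants of interest are
$$a(C)=\frac{\log N}{s\log p},\qquad a_d=\frac{[\log(p/s)-\frac d2\log_+(m/s)]_+}{\log p}.$$

### 2.3 Preliminaries

Unmarked norms are Euclidean, and $G$ denotes a standard normal variable. The positive constants $c,K$ may change from line to line. Besides Hoeffding's inequality, symmetrization and contraction, we use three standard facts.

- **(P1)** Under a density proportional to $e^{-\|x\|^2/2-V(x)}$ with $V$ convex, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ (Ledoux, 2001).
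- **(P2)** A polytope defined by zero-sum equations from the incidence matrix of a bipartite multigraph, together with integer bounds on the coordinates, has integer vertices (Hoffman and Kruskal, 1956).
- **(P3)** Let $\Sigma$ be a sum of independent positive semidefinite matrices of order $O(p)$, each of operator norm at most $R$, with $\|\mathbb E\Sigma\|=O(1)$. Then $\|\Sigma-\mathbb E\Sigma\|=O_P(\sqrt{R\log p}+R\log p)$ (Tropp, 2012).

## 3 Counting Sparse Log-Contrasts

A *sign vector* is an element of $\{0,\pm1\}^p$.

**Definition 2.** Fix $\eta\in(0,1/4)$ and put $k=2\lfloor\eta s/2\rfloor$. Let $M_k$ be the largest number of sign vectors $v$ that have exactly $k$ nonzero entries and share one value of $C^\top v$. Put
$$\alpha_\eta=\frac{\log M_k}{k\log p}.$$

For large $p$ we have $0\le\alpha_\eta\le1$.

### 3.1 Any Number of Classifications

**Lemma 1.** If $m\le p/2$, every $d$-system satisfies $\alpha_\eta\ge a_d-o(1)$.

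*Proof.* Passing to a subsequence, we may assume that $a_d$ is bounded away from zero. By adding empty groups we may also assume $m\ge s\log p$. This keeps $m\le p/2$ and changes $a_d$ by $o(1)$. Put $\ell=\lceil s/\log p\rceil=o(s)$ and $q=\ell/m$. Then
$$pq^{d/2}=s\,p^{a_d-o(1)}.$$

*Step 1: clusters.* Put $c_t=\max\{2,\lceil pq^{t-1}/(2m)\rceil\}$. For $t=d,d-1,\dots,1$ in turn, repeatedly remove a *cluster* of $c_t$ taxa that share their groups in some $t$ classifications, until none is left. At most $m(c_1-1)\le p/2$ taxa remain at the end.

Hence there is a set $U$ of classifications, of size $t\ge1$, whose clusters contain at least $p/2^{d+1}$ taxa. Keep only these clusters. Let $W$ be a set of classifications disjoint from $U$. A kept taxon agrees on $W$ with at most
$$c_tq^{|W|}\tag{3}$$
other taxa of its cluster. This is clear if $W$ is empty. Otherwise stage $t+|W|$ had already ended, so the number is at most $c_{t+|W|}-2\le c_tq^{|W|}$.

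*Step 2: moves.* Split the classifications outside $U$ into sets $U_1,U_2$, each of size at most $d/2$. A *state* is a tuple $(A_l)_{l\notin U}$, where $A_l$ is a set of $\ell$ groups of classification $l$.

For distinct taxa $j,j'$ in one cluster, the *move* $(j,j')$ acts as follows. For $l\in U_1$, it replaces the group of $j$ in $A_l$ by that of $j'$. For $l\in U_2$, it replaces the group of $j'$ by that of $j$. The move is *available* if the groups to be replaced are present and the result is again a state. In that case $(j',j)$ reverses it.

At a uniformly random state, each move is available with probability at least $(q/2)^{d-t}$. The average number of available moves is therefore at least $cD$, where
$$D=pc_tq^{d-t}\ge\frac{(pq^{d/2})^2}{2\ell}\ge s\,p^{2a_d-o(1)}.$$

Condition on $(j,j')$ being available. The sets $A_l$ remain independent, and each group other than the required one lies in $A_l$ with probability at most $q$. Sort the taxa of this cluster by the set $W\subseteq U_1$ on which they agree with $j$. By (3), the expected number whose $U_1$-groups are all present is at most $1+2^dc_tq^{|U_1|}$. The analogous bound holds independently for $U_2$ and $j'$. So the expected number of available moves from this cluster is $O(\Delta)$, where
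$$\Delta=(1+c_tq^{|U_1|})(1+c_tq^{|U_2|}).$$
Since $p/c_t\ge m$, expanding the product gives
$$D/\Delta\ge\tfrac14\min\{D,\ pq^{d/2},\ m\}\gg s.\tag{4}$$

*Step 3: walks.* Call a pair consisting of a state and an available move *bad* if more than $K\Delta$ moves from the same cluster are available at that state. For large $K$, Markov's inequality shows that at most a quarter of the pairs are bad. Delete the bad pairs and their reverses. Then repeatedly delete states with fewer than half the resulting average number of moves.

A nonempty set of states survives. Each surviving state has at least $cD$ moves to surviving states, and at most $K\Delta$ of them come from any one cluster. By (4), from a fixed surviving state there are at least $(cD/2)^{k/2}$ walks of $k/2$ moves that never use a cluster twice.

To such a walk assign the sum $v$ of the vectors $e_j-e_{j'}$ over its moves. This is a sign vector with $k$ nonzero entries, and it determines the moves up to order. Its group sums vanish in the classifications of $U$. In the other classifications they telescope, so the final state determines $C^\top v$. Thus
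$$M_k\ge\frac{(cD/2)^{k/2}}{(k/2)!\,m^{d\ell}}\ge p^{k(a_d-o(1))}.\qquad\blacksquare$$

### 3.2 One or Two Classifications

For a set $S$ of taxa, let $L_S$ be the space of vectors that vanish on $S$ and sum to zero on every group disjoint from $S$. If $h\in L$, then $h_{S^c}\in L_S$.

**Lemma 2.** Let $d\le2$.

1. Uniformly over $|S|\le s$ and $j\ge0$, the space $L_S$ contains at most $p^{(\alpha_\eta+o(1))j+2k}$ sign vectors with $j$ nonzero entries.
2. We have $a(C)\le\alpha_\eta+O(\eta\log(1/\eta))+o(1)$.

*Proof.* If $d=1$, repeat the classification. Regard groups as vertices and taxa as edges of a bipartite multigraph. A sign vector orients the edges of its support, from the first classification to the second when the entry is positive and in reverse otherwise. A zero group sum means that in-degree equals out-degree.

Let $V_S$ be the set of at most $2s$ groups meeting $S$. A sign vector in $L_S$ decomposes into directed cycles and directed paths with both ends in $V_S$. List these one after another, each in its own order. Cut the list into pieces of $k$ edges and a shorter remainder.

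Each piece contains at most two incomplete paths or cycles. Its vector of group sums is therefore supported on $V_S$ and at most four other groups, and has $\ell_1$ norm at most $2k$. There are $p^{O(1)}e^{O(s)}=p^{o(k)}$ such integer vectors. So a piece has at most $M_kp^{o(k)}$ possibilities, and the remainder has at most $(2p+1)^k\le p^{2k}$. This proves the first claim.

Now let $T$ be a feasible support with $|T|\le s$. By flow conservation, every edge of $T$ lies on a cycle in $T$. A uniformly random subgraph of $T$ with all degrees even thus contains each edge with probability $1/2$. Given $S\subseteq T$, some such subgraph covers at least half of $T\setminus S$. Orient it along its cycles and delete the edges in $S$. The result is a sign vector in $L_S$.

Start from $S=\varnothing$, add the support of this vector to $S$, and repeat $J=\lceil\log_2(1/\eta)\rceil$ times. At most $\eta s$ edges of $T$ remain. The first claim gives
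$$N\le(s+1)^J\,p^{(\alpha_\eta+o(1))s+2kJ}\,(p+1)^{\eta s},$$
which proves the second. ∎

### 3.3 An Extremal System

**Lemma 3.** Let $s\le m\le p/2$. There are $d$-systems $C^*$ with the following properties.

1. We have $a(C^*)\le a_d+o(1)$.
2. If $d\ge2$, there is a sign vector $v$ with support $S$ of size $2\lfloor s/2\rfloor$ such that
$$L=\mathbb Rv\oplus\{h\in L:h_S=0\}.\tag{5}$$
If also $(p/s)(s/m)^{d/2}\to0$, then $\Theta=\mathbb Rv$ for large $p$.
3. If $m\le p^{1-c}$ for a fixed $c>0$, then $\|I_p-P_{C^*}\|_\infty=O(1)$.

*Proof.* Let $S$ consist of the first $2\lfloor s/2\rfloor$ taxa. Group them as $\{1,2\},\{3,4\},\dots$ in the first classification, and as $\{2,3\},\dots,\{|S|,1\}$ in the others. For $d\ge2$ this gives (5), with $v$ alternating in sign. In each classification, assign the other $p_0$ taxa independently and uniformly to $m_0=\lceil m/2\rceil$ new groups.

A feasible support meets no group in exactly one taxon. For $j\le s$ given taxa outside $S$, this has probability at most
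$$\binom{m_0}{\lfloor j/2\rfloor}\Big(\frac j{2m_0}\Big)^j\le\Big(\frac{ej}m\Big)^{j/2}$$
in each classification. So the expected number of feasible supports of size $j$ outside $S$ is at most
$$\Big\{e^{1+d/2}\,\frac ps\Big(\frac sm\Big)^{d/2}\Big(\frac js\Big)^{d/2-1}\Big\}^j.\tag{6}$$
The sum over $1\le j\le s$ is at most $e^{O(s)}p^{a_ds}$; for $d=1$ use $(s/j)^j\le e^s$. The sum tends to zero under the extra condition in claim 2. Since $S$ has at most $2^s$ subsets, claims 1 and 2 hold with probability tending to one.

For claim 3, the block of $I_p-P_{C^*}$ on $S$ has norm one. Let $B$ be the incidence matrix of the random part, and put $\Sigma=(m_0/p_0)B^\top B$ and $E=\Sigma-\mathbb E\Sigma$. By (P3), $\|E\|\le p^{-c/3}$ with probability tending to one. On this event all groups have size at most $2p_0/m_0$, and $\|E\|_\infty\le3d$.

Let $\Pi$ project onto the vectors that are constant within each classification and sum to zero. Then $B\Pi=0$, and
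$$\Sigma_0:=\mathbb E\Sigma+\Pi=I+(d-1)\mathbf 1\mathbf 1^\top/(dm_0)$$
satisfies $\|\Sigma_0^{-1}\|\le1$ and $\|\Sigma_0^{-1}\|_\infty\le2$. The $j$-th term of the Neumann series for $(\Sigma_0+E)^{-1}$ has $\infty$-norm at most $\min\{2(6d)^j,\sqrt{dp}\,p^{-cj/3}\}$. These bounds have a bounded sum. The projection onto the range of $B$ is $(m_0/p_0)B(\Sigma_0+E)^{-1}B^\top$, so it too has bounded $\infty$-norm. ∎

## 4 Minimax Error Analysis

### 4.1 Lower Bounds for All Estimators

We say that $v$ *extends* a sign vector $w$ if they agree on the support of $w$. The next lemma is an all-or-nothing statement of the kind studied by Reeves et al. (2019). Its proof uses the planting argument of Mossel et al. (2022).

**Lemma 4.** Fix $0<\alpha'<\alpha$. Let $v$ be a random sign vector with exactly $k'\asymp s$ nonzero entries, and suppose that for all $w$,
$$\mathbb P(v\text{ extends }w)\le p^{-\alpha\|w\|_0}.$$
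Let $y=bZv+\epsilon$, with errors from $f_0$ and $n\mathcal Ib^2=2\alpha'\log p$. Then $\langle u,v\rangle=o_P(\sqrt s)$ for every possibly randomized statistic $u$ with $\|u\|\le1$.

*Proof.* Put $r=b\sqrt{k'}$, so that $r\to0$ and $nr^2\asymp s\log p$. Let $\Lambda$ be the average of $\prod_if_0(y_i-bz_i^\top v')/f_0(y_i)$ over $v'$ drawn from the prior. This is the likelihood ratio of the data against pure noise, so $\mathbb P(\Lambda\le1/p)\le1/p$.

Condition on $v$, with support $T$, and fix a sign vector $w$ supported in $T$. Put $x_i=y_i-bz_i^\top w$ and $t^2=b^2(k'-\|w\|_0)$. Let $f_t$ be the density of $\epsilon+tG$. Given $(y,Z_T)$, the part of $\Lambda$ coming from $v'_T=w$ has expectation at most $p^{-\alpha\|w\|_0}e^{X_w+Y_w}$, where
$$X_w=\sum_i\{h_\tau(y_i)-h_\tau(x_i)\},\qquad Y_w=\sum_i\log\frac{f_t(x_i)}{f_0(x_i)}.$$

As $t\to0$, we have $\mathbb Eh_\tau(\epsilon+tG)-\mathbb Eh_\tau(\epsilon)=(\mathcal I/2+o(1))t^2$. Since $\|v-w\|^2\ge k'-\|w\|_0$, it follows that
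$$\mathbb EX_w\le\alpha'\|w\|_0\log p+o(s\log p).$$
The summands of $X_w$ are bounded by $\tau b|z_i^\top w|$, so they are sub-Gaussian with parameter $O(r)$.

Next, the inequality $0\le h_\tau(x-u)-h_\tau(x)+u\psi(x)\le u^2/2$ gives
$$-t^2/2\le\log(f_t/f_0)\le\tau^2t^2/2.$$
The function $\log(f_t/f_0)$ has nonpositive mean under $f_0$. The density of $x_i$ is $f_{t'}$ with $t'\le2r$, and hence equals $f_0(1+O(r^2))$. So $\mathbb EY_w\le O(nr^4)$, and the summands of $Y_w$ are $O(r^2)$.

For fixed $\delta>0$, each sum therefore exceeds its mean by $\delta s\log p$ with probability at most $p^{-cs}$. A union bound over the $3^{k'}$ choices of $w$ gives, uniformly,
$$X_w+Y_w\le\alpha'\|w\|_0\log p+o_P(s\log p).$$
For fixed $\gamma>0$, the part of $\Lambda$ with $\|w\|_0\ge\gamma s$ is thus at most $p^{-cs}$ with probability tending to one. Consequently a posterior draw $v'$ satisfies $\langle v,v'\rangle=o_P(s)$.

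Finally, put $H=\mathbb E[vv^\top\mid y,Z]$. The vectors $v,v'$ are conditionally i.i.d., so
$$\mathbb E\langle u,v\rangle^2\le\mathbb E\|H\|_F\le(\mathbb E\langle v,v'\rangle^2)^{1/2}=o(s).\qquad\blacksquare$$

**Lemma 5.** For every system, $\alpha_\eta-4\eta$ is a lower bound. This remains true if $\|\hat\beta-\beta\|_2^2$ is replaced by $\|\hat\beta-\beta\|_1^2/s$.

*Proof.* Pass to a subsequence on which $\alpha_\eta$ has a positive limit; otherwise there is nothing to prove. Fix $0<\alpha'<\alpha<\lim\alpha_\eta$, and take a family of $M_k$ vectors as in Definition 2.

We extract a spread subfamily, as in Alweiss et al. (2021). Choose $w$ of largest support such that at least $M_kp^{-\alpha\|w\|_0}$ members extend $w$. Subtract $w$ from these members. The resulting vectors have $k'=k-\|w\|_0$ nonzero entries and equal group sums. By maximality, their uniform distribution satisfies the probability bound in Lemma 4. Their number lies between $p^{ck}$ and $(2p)^{k'}$, so $k'\asymp s$.

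Take $J=2\lfloor s/(2k')\rfloor=O(1)$ independent draws $v_i$. With $b$ as in Lemma 4, put
$$V=\sum_{i=1}^J(-1)^iv_i,\qquad\beta=bV.$$
The group sums cancel, so $\beta\in\Theta$. Two draws overlap in $o(s)$ coordinates in expectation. Hence $\|V\|_1$ and $\|V\|_2^2$ are at least $(1-2\eta)s-o_P(s)$, and $\|V-\operatorname{sign}V\|=o_P(\sqrt s)$.

Apply Lemma 4 to each draw, treating the others as randomization. This gives $\langle u,V\rangle=o_P(\sqrt s)$ for every statistic with $\|u\|\le1$. Taking $u$ in the direction of $\hat\beta$,
$$\|\hat\beta-\beta\|^2\ge\|\beta\|^2-\langle u,\beta\rangle^2\ge b^2s(1-2\eta-o_P(1)).$$

For the $\ell_1$ error, clip the entries of $\hat\beta/b$ to $[-J,J]$ to obtain $\tilde V$. This cannot increase the error. If $\|\tilde V-V\|_1\le s$, then $\|\tilde V\|^2\le2Js$, and so
$$\|\tilde V-V\|_1\ge\langle\operatorname{sign}V,V-\tilde V\rangle\ge(1-2\eta)s-o_P(s).$$
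Both normalized errors are thus at least $\alpha'(1-2\eta)^2-o_P(1)$. Let $\alpha'$ increase to $\lim\alpha_\eta$. ∎

### 4.2 Upper Bounds

**Lemma 6.** Let $\theta,\kappa\ge0$ be bounded sequences and $g\sim N(0,I_p)$. Suppose that the event
$$\langle g,h\rangle\le\sqrt{2\log p}\,\big(\theta\|h_{S^c}\|_1+\kappa\sqrt s\|h\|\big)\quad\text{for all }h\in L\tag{7}$$
has probability tending to one, uniformly in $|S|\le s$. Fix $\delta>0$ and put $\lambda_0=\sqrt{2\mathcal I\log p/n}$. Then (1) with $\lambda=(\theta+\delta)\lambda_0$ attains $(\theta+\kappa+2\delta)^2$.

*Proof.* Let $S$ be the support of $\beta$, and put $r=(\theta+\kappa+2\delta)\lambda_0\sqrt s/\mathcal I\to0$. Suppose that $\|\hat\beta-\beta\|>r$, and rescale $\hat\beta-\beta$ to a vector $h$ of norm $r$. By convexity, the derivative of the objective at $\beta+h$ in direction $h$ is nonpositive. Therefore
$$B(h):=\frac1n\sum_i\{\psi(\epsilon_i)-\psi(\epsilon_i-z_i^\top h)\}z_i^\top h\le\frac1n\sum_i\psi(\epsilon_i)z_i^\top h+\lambda(\|h_S\|_1-\|h_{S^c}\|_1).$$
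The vector $n^{-1}\sum_i\psi(\epsilon_i)z_i$ equals $\hat\sigma g/\sqrt n$, where $g$ is standard normal and $\hat\sigma^2\le\mathcal I+o_P(1)$ by (2). By (7),
$$B(h)+(\delta-o_P(1))\lambda_0\|h_{S^c}\|_1\le(\theta+\kappa+\delta+o_P(1))\lambda_0\sqrt s\,r.\tag{8}$$
Since $B(h)\ge0$, this forces $\|h\|_1\le K\sqrt s\,r$.

For fixed $T$ and large $p$, monotonicity of $\psi$ gives
$$\frac{B(h)}{r^2}\ge\frac1n\sum_i\mathbf 1\{|\epsilon_i|\le\tau-Tr\}\min\{(z_i^\top h/r)^2,T^2\}.$$
For fixed $h$, the right side has mean at least $(\mathcal I-Tr)\mathbb E\min(G^2,T^2)$. By symmetrization and contraction, its largest deviation from the mean over $\|h\|=r$, $\|h\|_1\le K\sqrt s\,r$ is $O_P(T\sqrt{s\log p/n})$. Since $T$ is arbitrary, $B(h)\ge(\mathcal I-o_P(1))r^2$. This contradicts (8) with probability tending to one, uniformly in $\beta$ and $F$. ∎

Condition (7) always holds with $\theta=\kappa=1$, so (1) supplies a pilot estimator for any system. We refine it by progressive averaging (Yang and Barron, 1999), with second-order weights as in Wintenberger (2017).

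**Lemma 7.** For every system, some estimator attains $a(C)$.

*Proof.* Put $r_0=\sqrt{s\log p/n}$ and $\omega=\min\{\log p,1/r_0\}$. Use $\lceil n/\omega\rceil$ observations to compute a pilot. With probability tending to one it lies within $R=K\sqrt\omega\,r_0\to0$ of $\beta$. Condition on such a pilot.

The part of $\Theta$ within distance $R$ of the pilot is a union of at most $N$ balls of dimension at most $s$. It has an $(r_0/\omega)$-net $\mathcal N$ of size at most $Np^{o(s)}$. Fix $\delta\in(0,1)$ and give each $b\in\mathcal N$ the weight $1/|\mathcal N|$.

Process the remaining $n(1-o(1))$ observations in order. Let $\bar b_i$ be the weighted mean of the net before observation $i$, and put
$$\Delta_i(b)=b-\bar b_i,\qquad X_i(b)=\psi(y_i-z_i^\top\bar b_i)\,z_i^\top\Delta_i(b).$$
Multiply the weight of $b$ by $\exp\{X_i(b)-(1+\delta)\mathcal I\|\Delta_i(b)\|^2/2\}$. The estimator is the average of the $\bar b_i$.

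Let $\mathbb E_i$ denote expectation given the past. Both $\Delta_i(b)$ and $\beta-\bar b_i$ have norm at most $2R$. By (2), and because $\psi^2$ is Lipschitz,
$$\mathbb E_ie^{X_i}\le1+\mathbb E_iX_i+\tfrac12\mathbb E_iX_i^2e^{|X_i|}\le1+\mathbb E_iX_i+\tfrac12(\mathcal I+O(R))\|\Delta_i\|^2.$$
Since $\mathbb E_iX_i=O(R)$, each multiplier has conditional mean at most $1+\mathbb E_iX_i$ for large $p$. The weighted mean of $X_i(b)$ is zero, so the total weight is a supermartingale. Thus, with probability at least $1-1/p$, the net point $b^*$ nearest to $\beta$ satisfies
$$\sum_i\Big\{X_i(b^*)-\frac{(1+\delta)\mathcal I}2\|\Delta_i(b^*)\|^2\Big\}\le\log|\mathcal N|+\log p.$$

Gaussian integration by parts and (2) give $\mathbb E_iX_i(b^*)=\gamma_i\langle\beta-\bar b_i,\Delta_i(b^*)\rangle$, with $\mathcal I-o(1)\le\gamma_i\le1$. Replacing $\beta$ by $b^*$ changes the sum of these means by at most $2nRr_0/\omega=o(s\log p)$. The martingale remainder is $O_P(\sqrt nR)=o_P(s\log p)$. Hence
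$$\frac{(1-\delta-o(1))\mathcal I}2\sum_i\|b^*-\bar b_i\|^2\le\log N+o_P(s\log p).$$
Jensen's inequality gives $\mathcal E\le a(C)/(1-\delta)+o_P(1)$. Let $\delta$ tend to zero sufficiently slowly. ∎

### 4.3 Main Results

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $m\le p/2$.

1. For every sequence of $d$-systems, $a_d$ is a lower bound. The same holds with $\|\hat\beta-\beta\|_1^2/s$ in place of the squared error.
2. For some sequence of $d$-systems, an estimator attains $a_d$ in squared error. If $m\le p^{1-c}$ for a fixed $c>0$, these systems can be chosen with $\|I_p-P_C\|_\infty=O(1)$.

*Proof.* The first claim follows from Lemmas 1 and 5, since $\eta$ is arbitrary. For $m\ge s$, the second follows from Lemmas 3 and 7. For $m<s$, put all taxa in one group of every classification. Then $N\le(ep/s)^s$ and $\|I_p-P_C\|_\infty\le2$, and Lemma 7 applies. ∎

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and $d\le2$. For every sequence of $d$-systems, $a(C)$ is a lower bound. The Huber–Lasso (1) attains it with
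$$\lambda=\big(\sqrt{a(C)}+\delta_p\big)\sqrt{2\mathcal I\log p/n},$$
provided that $\delta_p>0$ tends to zero sufficiently slowly.

*Proof.* The lower bound follows from Lemmas 2 and 5. A lower bound cannot asymptotically exceed an attained constant, so Lemmas 5 and 7 also give $\alpha_\eta\le a(C)+4\eta+o(1)$.

Fix $\delta\in(0,1)$, and put $\theta=\sqrt{a(C)}+\delta$ and $t=\theta\sqrt{2\log p}$. Take $\eta=\delta^3/10$, so that $\theta^2\ge\alpha_\eta+\delta^2/2$ for large $p$. We verify (7) with $\kappa=\delta$.

Let $\Xi$ be the maximum of $\langle g,v\rangle-t\|v\|_1$ over the sign vectors in $L_S$. By Lemma 2,
$$\mathbb Ee^{t\Xi}\le\sum_{j\ge0}p^{(\alpha_\eta+o(1)-\theta^2)j+2k}\le2p^{2k}.$$
So $\Xi\le3k\log p/t$ with probability tending to one. Applying (P2) in each orthant gives
$$\langle g,h\rangle-t\|h\|_1\le\Xi\|h\|_\infty\qquad(h\in L_S).\tag{9}$$

Let $x$ minimize $\frac12\|g-h\|^2+t\|h\|_1$ over $h\in L_S$. Its optimality conditions are
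$$\|x\|^2=\langle g,x\rangle-t\|x\|_1,\qquad\langle g-x,h\rangle\le t\|h\|_1\quad(h\in L_S).$$
Each coordinate of $x$ is an odd, 1-Lipschitz function of $g$. By (P1), $\|x\|_\infty\le2\sqrt{\log p}$ with probability at least $1-2/p$. Then (9) gives
$$\|x\|^2\le\Xi\|x\|_\infty\le5\eta s\log p/\delta=\delta^2s\log p/2.$$
For every $h\in L$ we have $h_{S^c}\in L_S$, and hence
$$\langle g,h\rangle\le t\|h_{S^c}\|_1+(\|x\|+\|g_S\|)\|h\|.$$
Since $\|g_S\|\le2\sqrt s$ with probability tending to one, (7) follows.

By Lemma 6, the choice $\lambda=(\sqrt{a(C)}+2\delta)\lambda_0$ attains $(\sqrt{a(C)}+4\delta)^2$. A diagonal argument in $\delta$ completes the proof. ∎

## 5 Lower Bounds for the Lasso

Consider (1) with $h_\tau$ replaced by any convex loss $\rho:\mathbb R\to[0,\infty)$. A *grid* is a deterministic collection of at most $p^{o(s)}$ pairs $(\rho,\lambda)$ with $\lambda>0$. The next result holds simultaneously over a grid, so it covers every data-driven choice from it. The proof balances noise against shrinkage bias, following the principle of Bellec (2018).

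**Theorem 3.** Suppose that Assumptions 1 and 2 hold, with errors from $f_0$. Let $v$ be a feasible sign vector with support $S$, where $|S|\le s$ and $|S|\sim s$. Fix a grid and a constant
$$0<a<\liminf\frac{\log\{p/(n+m)\}}{\log p}.$$
Put $\bar v=v/\|v\|$ and $t_0^2=2as\log p/(n\mathcal I)$. Each statement below holds with probability tending to one, simultaneously for all grid points and all minimizers.

1. If $\beta=v$, then $\mathcal E\ge a$.
2. If (5) holds and $\beta=t_0\bar v$, then $\hat\beta_S=0$.

*Proof.* Choose $a'$ strictly between $a$ and the lower limit, and put $b=\sqrt{2a'\log p}$.

*Step 1.* With probability tending to one, no unit vector $u\in\mathbb R^n$ and multiplier $\mu$ satisfy
$$|Z_j^\top u-(C\mu)_j|\le b\quad\text{for all }j\notin S.\tag{10}$$
To see this, fix $(u,\mu)$. The inequalities fail independently, each with probability at least $q=2\Phi(-b)=p^{-a'-o(1)}$.

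We use the double sampling of Vapnik and Chervonenkis (1971). If some $(u,\mu)$ satisfies (10), then with conditional probability at least $1/2$ it violates at least $(p-s)q/2$ of the inequalities for an independent copy $Z'$. Given both matrices, the violation patterns are determined by at most $4p$ hyperplanes in dimension at most $n+dm$. There are therefore $p^{O(n+m)}$ patterns.

Swap each pair $Z_j,Z_j'$ with probability $1/2$. A given pattern with at least $(p-s)q/2$ violations has all of them in $Z'$ with probability at most $2^{-(p-s)q/2}$. The claim follows because $(p-s)q\gg(n+m)\log p$.

*Step 2.* Put $\xi=Z\bar v$ and $x=\epsilon+t_0\xi$. For a grid point $(\rho,\lambda)$, define the finite convex function
$$\Gamma(x')=\inf_{w\in L,\ w\perp v}\Big\{\frac1n\sum_i\rho(x_i'-z_i^\top w)+\lambda\|w_{S^c}\|_1\Big\}.$$
It depends only on $Z(I_p-\bar v\bar v^\top)$, so it is independent of $(\epsilon,\xi)$. Let $u$ be its subgradient of least norm at $x$.

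If $w\in L$ and $w_S=0$, then $\Gamma(x+Zw)\le\Gamma(x)+\lambda\|w\|_1$. Hence $\langle u,Zw\rangle\le\lambda\|w\|_1$ for all such $w$. By linear programming duality, some $\mu$ satisfies $|Z_j^\top u-(C\mu)_j|\le\lambda$ for all $j\notin S$. On the event of Step 1, this implies $\lambda>b\|u\|$.

*Step 3.* Condition on $x$ and $\Gamma$, which determine $u$. The coordinates of $\xi$ are independent, with densities proportional to $\exp\{-\xi_i^2/2-h_\tau(x_i-t_0\xi_i)\}$. Integration by parts gives $\mathbb E[\xi_i\mid x_i]=t_0\mathbb E[\psi(\epsilon_i)\mid x_i]$. By Jensen's inequality and the law of large numbers,
$$\|\mathbb E[\xi\mid x]\|^2\le nt_0^2(\mathcal I+o_P(1))=(2a+o_P(1))s\log p.$$
This estimate does not involve the grid point. On the other hand, $b^2\|v\|^2\sim2a's\log p$. By (P1), $|\langle u,\xi\rangle|\le b\|v\|\|u\|$ outside an event of conditional probability $p^{-cs}$. A union bound and Step 2 give
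$$|\langle u,\xi\rangle|<\lambda\|v\|\tag{11}$$
at every grid point, with probability tending to one.

*Step 4.* Let $\beta=v$, and suppose that $\hat h=\hat\beta-v$ has norm less than $t_0<1$. Near $\hat h$,
$$\|v+h\|_1=\|v\|_1+\langle v,h\rangle+\|h_{S^c}\|_1.$$
By convexity, $\hat h$ also minimizes over $L$ the objective with this expression substituted. So $\hat t=-\langle\hat h,\bar v\rangle$ minimizes $\Gamma(\epsilon+t\xi)-\lambda\|v\|t$. By (11), this function has a negative subgradient at $t_0$. Thus $\hat t\ge t_0$, which is a contradiction. This proves claim 1.

In claim 2 we have $y=x$. By (5), the objective minimized over feasible vectors equal to $t\bar v$ on $S$ is
$$\Gamma(x-t\xi)+\lambda\|v\||t|\ge\Gamma(x)+|t|\big(\lambda\|v\|-|\langle u,\xi\rangle|\big).$$
By (11), its unique minimizer is $t=0$. ∎

**Example 1 (balanced tables).** Suppose that $m\le p/2$ and that all $m^d$ combinations of groups contain equally many taxa. Then $P_C$ is the sum of the $d$ group-averaging projections minus $d-1$ times the overall averaging projection. So $\|I_p-P_C\|_\infty\le2d$.

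A uniformly chosen taxon has independent uniform groups. For $m\ge s$, counting ordered tuples therefore bounds the number of feasible supports of size $j$ by (6). For $m<s$ we have $N\le(ep/s)^s$. By Theorem 1 and Lemma 7, the minimax constant is $a_d$ in both cases.

For $d=1$ and $m\ge s$, the Huber–Lasso thus achieves the optimal squared error
$$\frac{2s}{n\mathcal I}\log\frac p{\sqrt{sm}}+o\Big(\frac{s\log p}n\Big).$$

Now take $d=3$, $p=m^3$, $s\asymp p^\sigma$ with $0<\sigma<1/3$, and $s\log p\ll n\le m$. The minimax constant is $(1+\sigma)/2<2/3$. A sum of $\lfloor s/4\rfloor$ disjoint $2\times2$ checkerboards is a feasible sign vector. By Theorem 3, every grid-tuned Lasso has worst-case constant at least $2/3$.

**Example 2 (a polynomial gap).** Let $d\ge3$, $s\asymp p^\sigma$ and $m\asymp p^\zeta$, where $0<\sigma<\zeta<1$ and $s\log p\ll n\le m$. The system $C^*$ of Lemma 3 has bounded $\|I_p-P_{C^*}\|_\infty$. Its minimax constant is
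$$\big[1-\zeta-(d/2-1)(\zeta-\sigma)\big]_+,$$
while the worst-case constant of every grid-tuned Lasso is at least $1-\zeta$.

If the expression in brackets is negative, then $\Theta=\mathbb Rv$. Unpenalized Huber regression on this line has squared error $O_P(1/n)$. Indeed, its score is $O_P(n^{-1/2})$, and the curvature bound in the proof of Lemma 6 applies. One such case is $d=3$, $s\asymp p^{1/10}$, $n\asymp p^{1/2}$ and $m\asymp p^{3/4}$.

By Theorem 3, the Lasso then omits every active taxon of a signal with squared norm of order $s\log p/n$. Thresholding and refitting the selected variables, as Hua et al. do in practice, cannot remove this error.

## 6 Conclusions

Under our design and noise model, $d$ classifications cannot improve the $\ell_1$ order $s\sqrt{\log p/n}$ as long as $a_d$ stays bounded away from zero, and $a_d$ is the best possible constant in squared error. The estimator of Hua et al. extracts the full first-order benefit of any one or two classifications. With three, it can lose a polynomial factor under their condition on the constraint matrix.

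The sharp constants rely on isotropy, and the tuning in Theorem 2 uses $s$, $\nu$ and $a(C)$. The estimator of Lemma 7 enumerates supports. Whether a polynomial-time method can attain the minimax constant for three classifications remains open.
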